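# NECESSARY AND SUFFICIENT CONDITIONS FOR THE BOOTSTRAP OF RANDOMLY TRIMMED MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For means trimmed at random levels that admit a nondegenerate linearization, in the sample and in the resample, we identify the distributions for which the bootstrap is consistent in probability. They are those for which the mean and the levels are jointly asymptotically normal. If the linearizations hold almost surely, almost sure consistency is decided by a series test, which every distribution passes at Lebesgue almost every pair of levels. No density is assumed. We also treat Winsorized means, and apply the results to Hampel's and box plot means under local conditions at the points that determine their levels.

*Key words and phrases*: Randomly trimmed means, bootstrap, series test, median absolute deviation.

## 1. Introduction

A common way to protect an average from outliers is to compute two levels $a_n<b_n$ from the data and discard the observations outside them, or, in the Winsorized version, move those observations to the nearer level. Hampel's rule (Hampel (1985)) places the levels $c$ median absolute deviations (MAD) away from the median, and the box plot rule builds them from two quantiles. As the levels fluctuate about their limits $a$ and $b$, they sweep over whatever mass lies there. The law of the trimmed mean thus depends on the fine structure of the distribution function $F$ at two points about which little is usually known. This is why one uses the bootstrap, and also why one should know what it requires.

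For the classical trimmed mean, Stigler (1973) showed that asymptotic normality is equivalent to uniqueness of the trimming quantiles. For other levels, central limit theorems are due to Shorack (1974) and Kim (1992). Chen and Giné (2004) gave a general theory for asymptotically linear levels: their Theorem 4.1 gives asymptotic normality if $F$ is continuously differentiable near $a$ and $b$, and their Theorem 5.1 gives the almost sure bootstrap under a global density condition. Later work on trimming by projection depth and scaled deviations (Zuo (2006), Wu and Zuo (2009)) also gives sufficient conditions in terms of a density.

On the side of necessity, Fang and Santos (2019), following Dümbgen (1993), proved that a directionally differentiable function of an asymptotically Gaussian estimator can be bootstrapped in probability only if its derivative is linear. See also Beran (1997) and, for quantiles, Huang et al. (1996) and Knight (1998). This essentially settles consistency in probability when $F$ has finite one-sided derivatives at $a$ and $b$. It does not reach other distributions, for which there may be no limit law, and it does not address almost sure consistency.

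In this article we keep the linearization hypotheses of Chen and Giné, let $F$ be arbitrary, and replace their density conditions by exact ones. For necessity we assume that a certain $3\times3$ covariance matrix is nonsingular. Let $\rho_k(\varepsilon)$ be the distance, in units of $2^{-k}$, through which an interval of length $2^{-k}$ must be moved from $a$ or $b$ before its suitably normalized mass changes by more than $\varepsilon$. We prove that the bootstrap is consistent in probability if and only if $\rho_k(\varepsilon)\to\infty$ for all $\varepsilon>0$. The same condition characterizes joint asymptotic normality of the mean and the levels. If the linearizations hold almost surely, the bootstrap is almost surely consistent if and only if
$$\sum_k e^{-\eta\rho_k(\varepsilon)^2}<\infty\qquad\text{for all }\varepsilon,\eta>0 .$$
Differentiability at $a$ and $b$ is neither necessary nor sufficient for this. However, we show that every $F$ passes the test whenever $a$ and $b$ avoid a Lebesgue null set. For Winsorized means the only obstruction is an atom at a level.

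We then turn to Hampel's and box plot means. Here we assume local regularity at the two or three points that determine the levels, and we do not claim that this is necessary. With no other hypothesis on $F$, the central limit theorem and the almost sure bootstrap hold for almost every $c$.

Section 2 sets up the notation, Section 3 studies the conditions on $F$, Section 4 deals with limit distributions and Section 5 with the bootstrap.

## 2. Definitions

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ and distribution function $F$, and let $P_n$, $F_n$ be their empirical versions. Put $t_n=n^{-1/2}$ and $\nu_n=\sqrt n(P_n-P)$. We write $Q(h)=\int h\,dQ$, and $f(x)$ for the finite derivative of $F$ at $x$ when it exists. A star marks objects computed from $n$ draws with replacement from $X_1,\dots,X_n$, and $\nu_n^*=\sqrt n(P_n^*-P_n)$. The symbols $\Pr^*$, $E^*$ and $o_*(1)$ refer to conditional probability given the sample. The statement "$Y_n^*=o_*(1)$ in probability (a.s.)" means that $E^*(1\wedge|Y_n^*|)\to0$ in probability (a.s.).

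Given functionals $a(Q)\le b(Q)$, the *trimmed mean* $\theta(Q)$ is the mean of $Q$ conditioned on $[a(Q),b(Q)]$, or $0$ if this interval has no mass. The *Winsorized mean* is $\xi(Q)=Q((x\wedge b(Q))\vee a(Q))$. Their values at $P$, $P_n$ and $P_n^*$ are written $\theta,\theta_n,\theta_n^*$, and so on, and are assumed measurable. We collect the levels in vectors $z=(z_1,z_2)=(a,b)$ and $z_n=(z_{n1},z_{n2})=(a_n,b_n)$.

Throughout, *the open interval between $a$ and $b$ has positive mass*, so that $a<\theta<b$. Set
$$p=P[a,b],\quad d_j=|z_j-\theta|,\quad h_0(x)=(x-\theta)I_{[a,b]}(x),\quad \chi(x)=(x\wedge b)\vee a .$$
The first two conditions below are those of Chen and Giné, except that we also allow (Lb) to hold only in probability.

(L) There are $h_1,h_2\in L^2(P)$ with $\sqrt n(z_n-z)=\nu_n(h_1,h_2)+o_P(1)$.

(Lb) $R_n^*:=\sqrt n(z_n^*-z_n)-\nu_n^*(h_1,h_2)=o_*(1)$, in probability or a.s. as specified.

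(N) The covariance matrix of $(h_0,h_1,h_2)$ is nonsingular.

We write (N′) for (N) with $\chi$ in place of $h_0$, and say that (L) holds a.s. if its remainder tends to zero a.s. The vector $(U_0,U_1,U_2)$ is centered Gaussian with the covariance of $(h_0,h_1,h_2)$.

*Examples.* Quantiles are lower quantiles, and $c>0$.

1. *Hampel's means.* Here $z=(\mu-cs,\mu+cs)$, where $\mu$ is the median and $s$ the MAD. We put $\beta=(\mu,s)$, $\Psi_Q(x,y)=(Q(-\infty,x],\,Q[x-y,x+y])$ and $\Psi^0=(1/2,1/2)$. The *anchors* are $\mu$ and $\mu\pm s$.

2. *Box plot means.* For $0<\alpha<1/2$ let $\beta=(F^{-1}(\alpha),F^{-1}(1-\alpha))$, $a=\beta_1-c(\beta_2-\beta_1)$ and $b=\beta_2+c(\beta_2-\beta_1)$. We put $\Psi_Q(x,y)=(Q(-\infty,x],\,Q(-\infty,y])$ and $\Psi^0=(\alpha,1-\alpha)$. The anchors are $\beta_1$ and $\beta_2$.

In both examples $z=A\beta$ for an invertible matrix $A$. Moreover, $\beta_1(Q)$ is the least $x$ at which the first coordinate of $\Psi_Q$ reaches $\Psi_1^0$, and $\beta_2(Q)$ is the least $y$ at which the second coordinate of $\Psi_Q(\beta_1(Q),y)$ reaches $\Psi_2^0$.

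## 3. Local behavior of the distribution function

For $t>0$ put
$$\lambda_j(t)=P(z_j,z_j+t]/t,\qquad m(t)=t\,(1+\lambda_1(t)+\lambda_2(t)).$$
Call $(z_j+y,z_j+y+2^{-k}]$ *$\varepsilon$-bad* if its mass differs from that of $(z_j,z_j+2^{-k}]$ by more than $\varepsilon m(2^{-k})$. Let $\rho_{kj}(\varepsilon)$ be the infimum of $2^k|y|$ over such intervals, with $\inf\emptyset=\infty$, and let $\rho_k=\rho_{k1}\wedge\rho_{k2}$. Our two conditions are:

(S.1) $\rho_k(\varepsilon)\to\infty$ for every $\varepsilon>0$.

(S.2) $\sum_k\exp(-\eta\rho_k(\varepsilon)^2)<\infty$ for all $\varepsilon,\eta>0$.

The first is a relative of smoothness in the sense of Zygmund (1945). The second is a test of the kind found in the law of the iterated logarithm (Feller (1943)).

LEMMA 3.1. *Condition* (S.1) *implies that, for $j=1,2$ and every $r$,*
$$\sup_{|u|\le r}|F(z_j+ut)-F(z_j)-ut\lambda_j(t)|=o(m(t))\qquad(t\to0).\tag{3.1}$$
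*Conversely,* (3.1) *along $t=2^{-k}$ implies* (S.1). *Under* (S.1) *there are no atoms at $a$ or $b$ and, uniformly for $v$ in compact subsets of $(0,\infty)$,*
$$m(vt)/m(t)\to v,\qquad \lambda_j(vt)-\lambda_j(t)=o(m(t)/t).\tag{3.2}$$

PROOF. The converse follows by subtracting the instances $u$ and $u+1$ of (3.1).

Assume (S.1), fix $i$, and let $t=2^{-k}$ and $t'=2^{-i}t$. Adding the masses of consecutive intervals gives
$$F(z_j+lt')-F(z_j)=lt'\lambda_j(t')+o(m(t'))$$
for each fixed integer $l$. Compare this with the case $l=2^i$ and use $m(t')\le m(t)$. We obtain the estimate in (3.1) at every dyadic rational $u$. It is uniform on bounded sets because $F$ is monotone and $t\lambda_j(t)\le m(t)$.

Taking $u=v$ gives (3.2) for dyadic $t$. Writing a general $t$ as $v2^{-k}$, $1\le v<2$, extends both statements to all $t\to0$. Finally, $u=-1$ gives $P(z_j-t,z_j]\to0$. □

Being uniform in $u$, estimates such as (3.1) hold equally for $F(\cdot\,-)$. Note also that $F$ is differentiable at $a$ and $b$ if and only if (3.1) holds and both $\lambda_j(t)$ have finite limits.

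Call a point $x$ *tame* if $f(x)$ exists and the numbers
$$r_k(x,\varepsilon)=\inf\{2^k|y|:\ |2^kP(x+y,x+y+2^{-k}]-f(x)|>\varepsilon\}$$
satisfy $\sum_k\exp(-\eta r_k(x,\varepsilon)^2)<\infty$ for all $\varepsilon,\eta>0$. If $F$ is differentiable at $a$ and $b$, then $\lambda_j(t)\to f(z_j)$, so (S.2) holds exactly when both points are tame. If $F$ is continuously differentiable near $x$, then $r_k\ge\delta2^k$ eventually for some $\delta>0$, and $x$ is tame.

The proof of the next result uses a dyadic analogue of the Littlewood–Paley function $g_\lambda^*$ (see Stein (1970)).

PROPOSITION 3.1. *For every distribution function, Lebesgue almost every point is tame.*

PROOF. For a dyadic interval $J=(l2^{-k},(l+1)2^{-k}]$, $k\ge0$, let $M_J=P(J)/|J|$. The values of $1+M$ on the two halves of $J$ are $(1+M_J)(1\pm q_J)$, with $0\le q_J<1$. Hence the average of $\log(1+M)$ over the halves is at most $\log(1+M_J)-q_J^2/2$. The sums $\sum_{|J|=2^{-k}}|J|\log(1+M_J)$ lie in $[0,1]$, so telescoping gives $\sum_J|J|q_J^2\le2$. Therefore
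$$G(x)=\sum_J q_J^2\,\bigl(1+\operatorname{dist}(x,J)/|J|\bigr)^{-2}$$
has Lebesgue integral at most $6$. Almost every $x$ is thus a point of differentiability with $G(x)<\infty$. Fix such an $x$ and $\varepsilon>0$.

Call a dyadic interval $I$ *deviant* if $|M_I-f(x)|>\varepsilon$. For $r\ge2$, let $N(r)$ count the $k$ for which some deviant $I$ of length $2^{-k}$ has $\operatorname{dist}(x,I)\le r|I|$. We claim that $N(r)=O(r^3)$.

Put $L=\lceil\log_2r\rceil$ and, given such an $I$, let $I'$ be its ancestor of length $2^{L-k}$. Then $\operatorname{dist}(x,I')\le|I'|$. By differentiability, $|M_{I'}-f(x)|\le\varepsilon/2$ once $k-L\ge k_0$, where $k_0$ does not depend on $r$. In that case
$$|\log(1+M_I)-\log(1+M_{I'})|\ge\delta:=\frac{\varepsilon}{2(1+f(x)+\varepsilon)} .$$
Since $|\log(1\pm q)|\le2q$ for $q\le1/2$, one of the $L$ dyadic intervals $J$ with $I\subsetneq J\subseteq I'$ has $q_J\ge\delta/(2L)$. It also satisfies $\operatorname{dist}(x,J)\le r|J|$. There are at most $G(x)(1+r)^2(2L/\delta)^2$ intervals with these two properties, and each accounts for at most $L$ values of $k$. So
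$$N(r)\le k_0+L+4\delta^{-2}G(x)(1+r)^2L^3=O(r^3).$$

Now choose $i$ with $2^{-i}(f(x)+\varepsilon)\le\varepsilon$. An interval of length $2^{-k}$ contains at least $2^i-1$ dyadic intervals of length $2^{-k-i}$, and is covered by at most $2^i+1$ of them. If none of these is deviant, $2^k$ times its mass is within $2\varepsilon$ of $f(x)$. Consequently
$$\#\{k:r_k(x,2\varepsilon)<r\}\le N(2^i(r+1))=O(r^3),$$
which implies the required summability. □

*Examples.* Let $F$ be continuously differentiable near $a$.

1. Suppose that for small $|y|$ the density at $b+y$ is $\ell(|y|)$, where $\ell(y)=\log(1/y)$ or $\ell(y)=2+\sin\log\log(1/y)$. With $t=2^{-k}$, every interval of length $t$ within distance $kt$ of $b$ has mass $t\ell(t)+o(m(t))$. Thus (S.2) holds although $f(b)$ does not exist.

2. An atom at $b$, or a jump of the density at $b$, violates (S.1).

3. Let the density be $1$ near $b$, except that it vanishes on $(b+l_k2^{-k},b+(l_k+1)2^{-k}]$ for large $k$, where $l_k=(\log k)^\gamma$ and $\gamma>0$. Then $f(b)=1$, so (S.1) holds. The gaps with index above $k+i$ have total length $2^{-k-i}$, and the others lie beyond $b+l_{k+i}2^{-k-i}$. Hence $r_k(b,\varepsilon)\asymp l_k$ for each $\varepsilon<1$, and (S.2) holds if and only if $\gamma>1/2$.

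## 4. Limit distributions

### 4.1 *General trimmed and Winsorized means*

We need only one fact about the empirical measure. With $I$ ranging over all intervals, let
$$\Delta_n=\sup_I\frac{|P_n(I)-P(I)|}{P(I)+t_n}.$$

LEMMA 4.1. *The probabilities $\Pr\{\Delta_n>n^{-1/10}\}$ are bounded by a summable sequence that does not depend on $P$.*

PROOF. By the quantile transformation we may take $P$ uniform on $(0,1)$. Divide this interval into $N=\lceil n^{3/4}\rceil$ equal cells and let $\delta=n^{-1/10}/2$. By Chernoff's bound, outside an event of probability $2N\exp(-\delta^2n/(3N))$, all cells have empirical mass within $\delta/N$ of $1/N$. Then $|P_n(I)-P(I)|\le\delta P(I)+4/N$ for every interval $I$, which suffices for large $n$. □

Write $F_{(1)}(x)=F(x-)$ and $F_{(2)}(x)=F(x)$.

LEMMA 4.2. *If* (L) *holds and there are no atoms at $a$ or $b$, then*
$$p(\theta_n-\theta)=t_n\nu_n(h_0)+\sum_{j=1}^2d_j(1+o_P(1))\bigl(F_{(j)}(z_{nj})-F_{(j)}(z_j)\bigr)+o_P(t_n).\tag{4.1}$$

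PROOF. We have $P_n[a_n,b_n](\theta_n-\theta)=P_n((x-\theta)I_{[a_n,b_n]})$, and $P_n[a_n,b_n]\to p$ in probability. Decompose
$$I_{[a_n,b_n]}=I_{[a,b]}-\bigl(I_{(-\infty,a_n)}-I_{(-\infty,a)}\bigr)+\bigl(I_{(-\infty,b_n]}-I_{(-\infty,b]}\bigr).$$
The first term contributes $P_n(h_0)=t_n\nu_n(h_0)$. Up to sign, the $j$-th bracket is the indicator of an interval $I$ on which $x-\theta=z_j-\theta+o_P(1)$, and its $P$-integral is $F_{(j)}(z_{nj})-F_{(j)}(z_j)$. By Lemma 4.1, $P_n(I)=(1+o_P(1))P(I)+o_P(t_n)$. Since $a-\theta=-d_1$ and $b-\theta=d_2$, (4.1) follows. □

Both coefficients $d_j$ are positive, and the necessity proofs depend on this.

We say that the mean and the levels are *jointly asymptotically normal* if there are constants $\bar\theta_n$ and $\tau_n>0$ with the following property. Every subsequence of $((\theta_n-\bar\theta_n)/\tau_n,\sqrt n(z_n-z))$ has a further subsequence converging in law to a Gaussian vector whose first coordinate is not constant. Put
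$$\kappa_n=m(t_n)/t_n,\qquad g_n=p^{-1}\Bigl(h_0+\sum_jd_j\lambda_j(t_n)h_j\Bigr),\qquad\sigma_n^2=\operatorname{Var}_P(g_n).$$
If $F$ is differentiable at $a$ and $b$, then $\kappa_n$ is bounded and $g_n$ tends to $g=p^{-1}(h_0+\sum_jd_jf(z_j)h_j)$, the function in Theorem 4.1 of Chen and Giné.

THEOREM 4.1. *Assume* (L).

a) *Under* (S.1), $\sqrt n(\theta_n-\theta)=\nu_n(g_n)+o_P(\kappa_n)$. *If also* (N) *holds, then $\sigma_n\asymp\kappa_n$ and $\sqrt n(\theta_n-\theta)/\sigma_n\to N(0,1)$ in law.*

b) *Under* (N), *the mean and the levels are jointly asymptotically normal if and only if* (S.1) *holds.*

c) *Under* (N), *$\sqrt n(\theta_n-\theta,z_n-z)$ converges in law to a Gaussian vector if and only if $F$ is differentiable at $a$ and $b$.*

PROOF. Inserting (3.1) and (L) in (4.1) gives the representation in a). The coefficient vector of $g_n/\kappa_n$ with respect to $(h_0,h_1,h_2)$ stays in a compact set not containing $0$. This gives the rest of a), and sufficiency in b) and c).

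Assume now joint asymptotic normality. Suppose there is an atom at $a$ or $b$. According to the signs of $a_n-a$ and $b_n-b$, $\theta_n$ is within $o_P(1)$ of the mean of $P$ conditioned on $[a,b]$, $(a,b]$, $[a,b)$ or $(a,b)$. By (N) each sign pattern has positive limiting probability, and the mean on $(a,b]$ exceeds that on $[a,b)$. Thus
$$\theta_n\ \text{converges in law to a nondegenerate law with finite support},\tag{4.2}$$
which contradicts the convergence of types theorem. So (4.1) applies.

Let $\phi_{nj}(v)=(F_{(j)}(z_j+vt_n)-F_{(j)}(z_j))/\tau_n$ and fix $M>0$. The event that $\nu_n(h_i)>M+1$ for $i=0,1,2$ has positive limiting probability. On it, apart from a set of vanishing probability,
$$p(\theta_n-\theta)/\tau_n\ge\tfrac12\Bigl(t_n/\tau_n+\sum_jd_j\phi_{nj}(M)\Bigr).$$
The symmetric upper bound holds on the event that all $\nu_n(h_i)<-M-1$. Tightness of $(\theta_n-\bar\theta_n)/\tau_n$ therefore forces $t_n/\tau_n$ and $\phi_{nj}(M)-\phi_{nj}(-M)$ to be bounded.

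By Helly's theorem, every subsequence has a further one along which $t_n/\tau_n\to w$ and $\phi_{nj}\to\phi_j$ at the continuity points of a finite monotone $\phi_j$. Along it, by (4.1),
$$\bigl(p(\theta_n-\theta)/\tau_n,\sqrt n(z_n-z)\bigr)\to(Y,U_1,U_2),\qquad Y=wU_0+\sum_jd_j\phi_j(U_j).$$
By hypothesis this vector is Gaussian and $Y$ is not constant. The conditional expectations of $Y$ and $U_0$ given $(U_1,U_2)$ are affine. Hence $d_1\phi_1(u_1)+d_2\phi_2(u_2)$ is almost everywhere affine.

By monotonicity and $\phi_{nj}(0)=0$, it follows that $\phi_{nj}(v)\to\ell_jv$ locally uniformly, for some $\ell_j\ge0$. Also $m(t_n)/\tau_n\to w+\ell_1+\ell_2$, which is positive because $Y$ is not constant. So (3.1) holds along this subsequence, and hence along the whole sequence $t_n$. Since $t_{4^k}=2^{-k}$, (S.1) follows.

In c), atoms are excluded by (4.2), and the same argument applies with $\tau_n=t_n$ and $w=1$. It gives (S.1) and the boundedness of $\lambda_j(t_n)$. The covariances of $Y$ with $U_1$ and $U_2$ determine $\ell_1$ and $\ell_2$, so $\lambda_j(t_n)$ converges. By Lemma 3.1, $F$ is differentiable at $z_j$. □

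*Remark.* In b), normality of $\theta_n$ alone is not enough. Take $z=(-1,1)$, let $\vartheta(y)$ be $\pi$ times the fractional part of $-\sqrt{\log(1/|y|)}$, and put $(e_1,e_2)=(\cos\vartheta,\sin\vartheta)$. The functions $y(2+e_j(y))$ increase near $0$. So there is an $F$ with $\theta=0$ and $F(z_j+y)-F(z_j)=y(2+e_j(y))$ at all small continuity points $y$.

Choose small bounded centered $h_1,h_2$, uncorrelated and with equal positive variances, such that $h_0+2h_1+2h_2$ is nonconstant and uncorrelated with both. Set $z_j(Q)=z_j+Q(h_j)$, so that (L), (Lb) and (N) hold. By (4.1), each subsequential limit of $p\sqrt n(\theta_n-\theta)$ is the sum of $U_0+2U_1+2U_2$ and an independent variable of the form
$$U_1\cos\varphi+U_2\sin\varphi\qquad\text{or}\qquad U_1\operatorname{sign}(|U_1|-v).$$
All these sums have the same normal law. Yet (3.1) fails, because $F$ has jumps near $a$ comparable to their distance from $a$. By Theorem 5.1 below the bootstrap fails too, in contrast with the case of linear statistics (Mammen (1992)).

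For Winsorized means, let
$$\psi_1(u)=F(a)u^+-F(a-)u^-,\qquad\psi_2(u)=(1-F(b))u^+-(1-F(b-))u^- .$$

THEOREM 4.2. *Under* (L), $\sqrt n(\xi_n-\xi)=\nu_n(\chi)+\sum_j\psi_j(\nu_n(h_j))+o_P(1)$. *If there are no atoms at $a$ or $b$, this equals $\nu_n(\bar g)+o_P(1)$, where $\bar g=\chi+F(a)h_1+(1-F(b))h_2$.*

PROOF. Since $(x\wedge b)\vee a=x+(a-x)^+-(x-b)^+$, we have
$$\xi_n-\xi=(P_n-P)(\chi)+\int_a^{a_n}F_n(x)\,dx+\int_b^{b_n}(1-F_n(x))\,dx.\tag{4.3}$$
Apply (L) and the Glivenko–Cantelli theorem. □

### 4.2 *Hampel's and box plot means*

For the examples of Section 2 we use the following condition.

(D) $F$ is differentiable at the anchors. In Hampel's case, $f(\mu)>0$ and $f(\mu-s)+f(\mu+s)>0$. In the box plot case, $f(\beta_1)>0$ and $f(\beta_2)>0$.

Under (D), $\Psi_P(\beta)=\Psi^0$, and $\Psi_P$ has a derivative $B$ at $\beta$ that is lower triangular with positive diagonal. Let $H$ be the pair of indicator functions for which $\Psi_Q(\beta)=Q(H)$. The linear term in the next lemma is that of Lemma 4.3 in Chen and Giné, and the bracketing argument goes back to Ghosh (1971).

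LEMMA 4.3. *Under* (D),
$$\sqrt n(\beta_n-\beta)=-B^{-1}\nu_n(H)+o(1+|\nu_n(H)|)\quad a.s.$$
*The open interval between $a$ and $b$ has positive mass,* (L) *holds with $(h_1,h_2)=-AB^{-1}H$, and* (N) *and* (N′) *hold.*

PROOF. By differentiability and Lemma 4.1, almost surely, for all sequences $u_n$ with $t_nu_n\to0$,
$$\sqrt n\bigl(\Psi_{P_n}(\beta+t_nu_n)-\Psi^0\bigr)=\nu_n(H)+Bu_n+o(1+|u_n|).$$
Note that $t_n\nu_n(H)\to0$ a.s. Take $u_{n1}=-(B^{-1}\nu_n(H))_1\pm\varepsilon(1+|\nu_n(H)|)$. For large $n$ the first coordinate above has the sign $\pm$, so these two values bracket $\sqrt n(\beta_{n1}-\beta_1)$. Next fix $u_{n1}=\sqrt n(\beta_{n1}-\beta_1)$ and bracket the second coordinate in the same way. This proves the representation and (L).

The vector $H$ takes the values $(1,1)$ and $(0,1)$ with positive probability, and so does a value with second coordinate $0$. Its covariance is therefore nonsingular. The anchor $\beta_1$ lies strictly between $a$ and $b$, and $f(\beta_1)>0$, so the support of $P$ has infinitely many points near it. There $h_0$ and $\chi$ are strictly increasing. Neither is thus $P$-a.s. equal to an affine function of $H$, which proves (N) and (N′). □

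Theorems 4.1 and 4.2 therefore apply to both examples under (D), for every $c>0$.

## 5. Bootstrap

We measure consistency in a way that presupposes neither a rate nor a limit:
$$D_n=\sup_x\bigl|\Pr{}^*\{\theta_n^*-\theta_n\le x\}-\Pr\{\theta_n-\theta\le x\}\bigr|.$$
Let $D_n'$ be the corresponding quantity for the Winsorized mean.

By the bootstrap central limit theorem for means (Bickel and Freedman (1981)), the conditional law of $\nu_n^*(h_0,h_1,h_2,\chi)$ converges a.s. to the Gaussian limit of $\nu_n(h_0,h_1,h_2,\chi)$. Let $\delta_n$ be its Prokhorov distance from that limit, and set
$$\epsilon_n=\delta_n+\Delta_n+|z_n-z|+E^*(1\wedge|R_n^*|).$$
Under (L), $\epsilon_n\to0$ in probability if (Lb) holds in probability. The convergence is a.s. if (Lb) holds a.s. and $z_n\to z$ a.s.

A sequence of samples, one of size $n$ for each $n$ in an infinite set, is called *regular* if $\epsilon_n\to0$ along it. Lemma 4.1, applied both to $P$ and to $P_n$, shows that along a regular sequence
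$$\sup_I\frac{|P_n^*(I)-P(I)|}{P(I)+t_n}=o_*(1).\tag{5.1}$$

LEMMA 5.1. *If there are no atoms at $a$ or $b$, then along every regular sequence*
$$p(\theta_n^*-\theta_n)=t_n\nu_n^*(h_0)+\sum_jd_j(1+o_*(1))\bigl(F_{(j)}(z_{nj}^*)-F_{(j)}(z_{nj})\bigr)+o_*(t_n).\tag{5.2}$$

PROOF. Since $F_n\to F$ uniformly and $z_n\to z$, we have $\theta_n\to\theta$. Therefore $\hat h=(x-\theta_n)I_{[a_n,b_n]}$ satisfies $P_n(\hat h)=0$ and $P_n((\hat h-h_0)^2)\to0$. By Chebyshev's inequality, $P_n^*(\hat h)=t_n\nu_n^*(h_0)+o_*(t_n)$. Now decompose $P_n^*((x-\theta_n)I_{[a_n^*,b_n^*]})$ as in Lemma 4.2, using (5.1) for the two short intervals. □

For the almost sure theory we must know which points the levels visit infinitely often. Two properties suffice.

(M.1) If $r_k\in[0,\infty]$ and $\sum_k e^{-\eta r_k^2}<\infty$ for all $\eta>0$, then $\max_{4^{k-1}<n\le4^k}\sqrt n|z_n-z|=o(r_k)$ a.s.

(M.2) There is a constant $C_0>0$ such that, whenever $K\subseteq\mathbb N$ and $v_k\in\mathbb R^2$ satisfy $\sum_{k\in K}e^{-C_0|v_k|^2}=\infty$, we have $\liminf_{k\in K}|2^k(z_{4^k}-z)-v_k|=0$ with positive probability.

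With $r_k=k$, (M.1) gives $z_n\to z$ a.s. The truncation in the next proof follows Friedman et al. (1966).

LEMMA 5.2. *Let $h$ be a square integrable $\mathbb R^2$-valued function. Then* (M.1) *holds with $\nu_n(h)$ in place of $\sqrt n(z_n-z)$, and so does* (M.2) *if $h$ has nonsingular covariance. In particular, if* (L) *holds a.s., then* (M.1) *holds, and under* (N) *so does* (M.2).

PROOF. Assume $P(h)=0$ and let $S_n=\sum_{i\le n}h(X_i)$. We use the following Berry–Esseen bound (Bentkus (2003)). For $N$ i.i.d. centered vectors $Y_i$ in $\mathbb R^d$ with identity covariance, the law of the normalized sum differs from the standard normal law, on convex sets, by at most $C_dE|Y_1|^3/\sqrt N$.

Truncate $h$ at $2^k$. Square integrability gives
$$\sum_k4^kP\{|h|>2^k\}<\infty,\qquad\sum_k2^{-k}P(|h|^3I_{|h|\le2^k})<\infty,\qquad2^kP(|h|I_{|h|>2^k})\to0 .$$
Suppose the covariance is nonsingular. Then, for $N_k=4^k$ or $N_k=3\cdot4^{k-1}$, the law of $2^{-k}S_{N_k}$ is within a summable error $\gamma_k$ of a Gaussian law, uniformly on convex sets. These Gaussian laws have means tending to $0$ and covariances tending to a nonsingular limit. The same holds in dimension one.

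For (M.1) we may treat each coordinate separately, say with variance $\sigma^2>0$. Use the maximal inequality
$$\Pr\{\max_{n\le N}|S_n|>x\}\le2\Pr\{|S_N|>x-\sigma\sqrt{2N}\}.$$
For each $\delta>0$ it gives an $\eta>0$ such that, for large $k$,
$$\Pr\{\max_{n\le4^k}|S_n|>\delta r_k2^k\}\le Ce^{-\eta r_k^2}+2\gamma_k .$$
The Borel–Cantelli lemma yields (M.1).

For (M.2), choose $M$ so that the events $E_k=\{|S_{4^{k-1}}|\le M2^k\}$ have probability at least $3/4$. On $E_k$, for $0<\delta\le1$ and large $k$,
$$\Pr\{|2^{-k}S_{4^k}-v_k|<\delta\mid X_1,\dots,X_{4^{k-1}}\}\ge c_\delta W_k-\gamma_k,\qquad W_k=e^{-C_0|v_k|^2}.$$
Here $c_\delta>0$, and $C_0$ depends only on the covariance.

The series $\sum_{k\in K}W_kI_{E_k}$ diverges with probability at least $3/4$. Otherwise it would be bounded on an event $E$ with $\Pr(E)>1/4$, which is impossible because $\Pr(E\cap E_k)\ge\Pr(E)-1/4$. Where it diverges, Lévy's conditional Borel–Cantelli lemma, applied for $\delta=1,1/2,\dots$, gives the conclusion. □

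The next lemma contains the sufficiency statements. It does not need (N), and its last case recovers the trimmed mean part of Theorem 5.1 of Chen and Giné.

LEMMA 5.3. *Assume* (L) *and* (S.1). *Then*
$$\sqrt n(\theta_n^*-\theta_n)=\nu_n^*(g_n)+o_*(\kappa_n)\tag{5.3}$$
*in probability, if* (Lb) *holds in probability. The representation holds a.s. if* (Lb) *holds a.s. and either* (S.2) *and* (M.1) *hold, or $z_n\to z$ a.s. and $F$ is continuously differentiable near $a$ and $b$.*

PROOF. By Lemma 5.1, (5.3) holds along any regular sequence on which, for $j=1,2$ and every $r$,
$$\sup_{|u|\le r}|F(z_{nj}+ut_n)-F(z_{nj})-ut_n\lambda_j(t_n)|=o(m(t_n)).\tag{5.4}$$
By (3.1) and (L), (5.4) holds in probability, and the first claim follows by passing to a.s. convergent subsequences. In the continuously differentiable case, (5.4) holds a.s. by the mean value theorem.

Assume (S.2) and (M.1), and fix $r$, $\varepsilon$ and $i$. For $4^{k-1}<n\le4^k$ put $t'=2^{-k-i}$, so that $2^i\le t_n/t'<2^{i+1}$. By (M.1) with $r_k=\rho_{k+i}(\varepsilon)$, almost surely for large $n$,
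$$|z_{nj}-z_j|+(r+2)t_n<\rho_{k+i}(\varepsilon)\,t' .$$
Hence no interval $(x,x+t']$ with $|x-z_{nj}|\le(r+1)t_n$ is $\varepsilon$-bad. The interval between $z_{nj}$ and $z_{nj}+ut_n$ consists of at most $rt_n/t'$ such intervals and part of one more. Thus
$$|F(z_{nj}+ut_n)-F(z_{nj})-ut_n\lambda_j(t')|\le(r\varepsilon t_n/t'+1+\varepsilon)\,m(t').$$
By (3.2), the left side of (5.4), divided by $m(t_n)$, has upper limit at most $r\varepsilon+2^{-i}(1+\varepsilon)$. Let $\varepsilon\to0$ and $i\to\infty$. □

For necessity we compare the bootstrap laws produced by different positions of the levels. This idea appears in Dümbgen (1993), Beran (1997) and Fang and Santos (2019). Here the existence of a finite local limit must be proved first, and its center is allowed to drift. The last step is the theorem of Choquet and Deny (1960) for a Gaussian kernel.

LEMMA 5.4. *Assume* (N) *and that there are no atoms at $a$ or $b$. Let $n$ run through an infinite set, let $y_n\in\mathbb R^2$ and $\tau_n>0$, and put*
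$$\phi_{nj}(v)=\bigl(F_{(j)}(y_{nj}+vt_n)-F_{(j)}(y_{nj})\bigr)/\tau_n .$$
*Suppose that:*

i) *$t_n/\tau_n\to w<\infty$, and $\phi_{nj}(v)$ converges in $[-\infty,\infty]$ for every rational $v$;*

ii) *the law of $p(\theta_n-\theta)/\tau_n$ converges weakly on $[-\infty,\infty]$ to a law $\Lambda$ with $\Lambda\{+\infty\}<c_0:=\Pr\{U_1>2,U_2>2\}$;*

iii) *for every $u\in\mathbb R^2$ there is a regular sequence, indexed by a subsequence, along which $D_n\to0$ and $(z_n-y_n)/t_n\to u$.*

*Then $\phi_{nj}(v)\to\ell_jv$ locally uniformly for some $\ell_j\ge0$, and $\Lambda$ is the law of $wU_0+\sum_jd_j\ell_jU_j$.*

PROOF. Along each sequence in iii), the conditional law of $Y_n^*=p(\theta_n^*-\theta_n)/\tau_n$ tends to $\Lambda$. Choose $M$ so large that
$$\Pr\{U_0>-M,\ U_1>2,\ U_2>2\}>\Lambda[M,\infty].$$
Fix $j$ and a rational $v$, and use iii) with $u_j=v-1/2$. Consider the event that $\nu_n^*(h_0)>-M$, $\nu_n^*(h_1)>2$ and $\nu_n^*(h_2)>2$. On it, apart from a set of vanishing conditional probability, both terms of the sum in (5.2) are nonnegative, and $[z_{nj},z_{nj}^*]$ contains $y_{nj}+[v,v+1]t_n$. Hence
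$$Y_n^*\ge\tfrac12d_j\bigl(\phi_{nj}(v+1)-\phi_{nj}(v)\bigr)-wM-1 .$$
By the choice of $M$, this inequality and $Y_n^*<M$ hold together with positive conditional probability for large $n$. Therefore
$$\liminf_n\bigl(\phi_{nj}(v+1)-\phi_{nj}(v)\bigr)\le C,$$
with $C$ independent of $v$.

Starting from $\phi_{nj}(0)=0$, we conclude that the limits in i) are finite and have bounded unit increments. They determine a nondecreasing function $\phi_j$ such that $\phi_{nj}(v_n)\to\phi_j(v)$ whenever $v_n$ tends to a continuity point $v$. By (5.2) and iii), $\Lambda$ is the law of
$$wU_0+\sum_jd_j\bigl(\phi_j(u_j+U_j)-\phi_j(u_j)\bigr)$$
for all continuity points $u_1$ of $\phi_1$ and $u_2$ of $\phi_2$.

Taking expectations shows that $E\phi_j(v+U_j)-\phi_j(v)$ is constant on the continuity points. The first term is continuous in $v$. So $\phi_j$ has no jumps, $\phi_j(0)=0$, and the difference is constant everywhere.

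For fixed $x$, the bounded function $\varphi=\phi_j(\cdot+x)-\phi_j$ then satisfies $\varphi(v)=E\varphi(v+U_j)$. By iteration, $\varphi(v)=E\varphi(v+\sqrt NU_j)$ for all $N$. The total variation distance between the laws of $v+\sqrt NU_j$ and $\sqrt NU_j$ tends to $0$, so $\varphi$ is constant. Thus $\phi_j$ is additive and monotone, hence linear. □

We can now prove the main result.

THEOREM 5.1. *Assume* (L) *and* (N).

a) *If* (Lb) *holds in probability, then $D_n\to0$ in probability if and only if* (S.1) *holds.*

b) *Suppose that* (Lb) *holds a.s. and that* (M.1) *and* (M.2) *hold, as they do when* (L) *holds a.s. Then $D_n\to0$ a.s. if and only if* (S.2) *holds.*

PROOF. Under the stated conditions, Theorem 4.1 and Lemma 5.3 show that $\sqrt n(\theta_n-\theta)/\sigma_n$ and, conditionally, $\sqrt n(\theta_n^*-\theta_n)/\sigma_n$ are asymptotically standard normal. Pólya's theorem gives sufficiency in both parts.

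*Necessity in* a). We have $\epsilon_n+D_n\to0$ in probability, and the limit law of $\sqrt n(z_n-z)$ has full support. So for every $u$ there is a regular sequence, defined for all large $n$, along which $D_n\to0$ and $\sqrt n(z_n-z)\to u$.

Suppose there is an atom at $a$ or $b$. By (4.2), there is $\delta>0$ with $\Pr\{|\theta_n-\theta|>\delta\}>\delta$ for large $n$. Take $u=(M,M)$ with $M$ large. Then $a_n^*>a$ and $b_n^*>b$ with conditional probability eventually above $1-\delta/2$. On that event, by (5.1), both $\theta_n^*$ and $\theta_n$ approach the mean of $P$ conditioned on $(a,b]$. This contradicts $D_n\to0$.

So there are no atoms at the levels. Choose $M$ with $\Pr\{|U_1|\vee|U_2|\ge M\}<c_0$, and put
$$y_n=z,\qquad\tau_n=t_n+\sum_jP[z_j-Mt_n,z_j+Mt_n].$$
By (4.1), outside events whose probabilities have upper limit less than $c_0$,
$$p|\theta_n-\theta|/\tau_n\le|\nu_n(h_0)|+2(d_1+d_2)+1 .$$
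By compactness, every subsequence thus has a further one satisfying the hypotheses of Lemma 5.4. Along it, $\phi_{nj}(v)\to\ell_jv$, and $w+2M(\ell_1+\ell_2)=1$ by the definition of $\tau_n$. Hence $m(t_n)/\tau_n\to w+\ell_1+\ell_2>0$, and (3.1) holds along that subsequence. As in Theorem 4.1, (S.1) follows.

*Necessity in* b). Let $D_n\to0$ a.s. By a), (S.1) holds. Suppose that (S.2) fails. Then $\sum_k\exp(-\eta\rho_{kj}(\varepsilon)^2)=\infty$ for some $j$, $\varepsilon$ and $\eta$. We take $j=2$, the other case being the same. Choose $i$ with $8C_04^{-i}\le\eta$, and put
$$n=4^k,\qquad\tau_n=m(t_n),\qquad W_k=\exp(-\eta\rho_{k+i,2}(\varepsilon)^2).$$
Then $\sum_kW_k=\infty$, and we discard the $k$ with $W_k=0$.

For each $\varepsilon'\in\{\varepsilon,\varepsilon/2\}$, select an $\varepsilon'$-bad interval $J_k=(b+x_k,b+x_k+2^{-k-i}]$ with
$$2^{k+i}|x_k|<\rho_{k+i,2}(\varepsilon')+1\le\rho_{k+i,2}(\varepsilon)+1,$$
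and put $y_n=(a,b+x_k)$.

Consider the list consisting of $t_n/\tau_n$, the two numbers $t_n\lambda_j(t_n)/\tau_n$, and the values of $\phi_{n2}$ at the rationals for both choices of $\varepsilon'$. It lies in a compact metric space. Some point of that space has the property that each of its neighborhoods contains the lists of a set of indices of infinite total weight $\sum W_k$. Taking successive finite blocks of weight at least $1$ from shrinking neighborhoods, we get a set $K$ with $\sum_{k\in K}W_k=\infty$ along which the list converges. Let $w,\ell_1,\ell_2$ be the limits of its first three entries.

We check the hypotheses of Lemma 5.4 along $K$, for either $\varepsilon'$. Condition i) holds, with $\phi_{n1}(v)\to\ell_1v$ by (3.1). By Theorem 4.1, ii) holds with $\Lambda=N(0,V(\ell_2))$, where
$$V(\ell)=\operatorname{Var}(wU_0+d_1\ell_1U_1+d_2\ell U_2).$$
For iii), let $v_k=u+(0,2^kx_k)$. For large $k$,
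$$|v_k|^2\le2|u|^2+8\cdot4^{-i}\rho_{k+i,2}(\varepsilon)^2,$$
so $\sum_{k\in K}e^{-C_0|v_k|^2}=\infty$. The event in (M.2) has positive probability, and therefore meets the almost sure event $\{\epsilon_n+D_n\to0\}$. This gives iii).

Lemma 5.4 now yields $\phi_{n2}(v)\to\ell'v$ locally uniformly, with $V(\ell')=V(\ell_2)$. Let $J_k'$ be $J_k$ moved towards $b$ by twice its length. For large $k$ it is not $\varepsilon'$-bad, by the choice of $x_k$. By (3.2), both $J_k$ and $J_k'$ have mass $(\ell'+o(1))m(2^{-k-i})$, while $(b,b+2^{-k-i}]$ has mass $(\ell_2+o(1))m(2^{-k-i})$. As $J_k$ is $\varepsilon'$-bad and $J_k'$ is not, $|\ell'-\ell_2|=\varepsilon'$.

The equation $V(\ell)=V(\ell_2)$ therefore has solutions at distances $0$, $\varepsilon/2$ and $\varepsilon$ from $\ell_2$. This is impossible, since $V$ is a quadratic polynomial with positive leading coefficient. □

Example 1 of Section 3 thus gives an almost surely consistent bootstrap for which $\sqrt n(\theta_n-\theta)$ is not even tight. Example 3 with $\gamma\le1/2$ gives a differentiable case in which the bootstrap is consistent in probability but not almost surely.

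Winsorized means are always directionally differentiable in the levels, and the necessity part of the next theorem is an instance of the principle of Dümbgen and of Fang and Santos.

THEOREM 5.2. *Assume* (L), *and* (Lb) *in probability. If there are no atoms at $a$ or $b$, then $\sqrt n(\xi_n^*-\xi_n)=\nu_n^*(\bar g)+o_*(1)$ in probability. This holds a.s. if $z_n\to z$ a.s. and* (Lb) *holds a.s. Under* (N′), *$D_n'\to0$ in the corresponding sense if and only if there are no atoms at $a$ or $b$.*

PROOF. The bootstrap form of (4.3) is
$$\xi_n^*-\xi_n=(P_n^*-P_n)\bigl((x\wedge b_n)\vee a_n\bigr)+\int_{a_n}^{a_n^*}F_n^*(x)\,dx+\int_{b_n}^{b_n^*}(1-F_n^*(x))\,dx .$$
Along a regular sequence, $(x\wedge b_n)\vee a_n\to\chi$ uniformly and $\sup|F_n^*-F|=o_*(1)$. Without atoms this gives the representation and, under (N′), consistency.

Conversely, let $D_n'\to0$ in probability. As in Theorem 5.1, for every $u$ there is a regular sequence with $D_n'\to0$ and $\sqrt n(z_n-z)\to u$. Along it, the conditional limit law of $\sqrt n(\xi_n^*-\xi_n)$ has mean
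$$\sum_j\bigl(E\psi_j(u_j+U_j)-\psi_j(u_j)\bigr)=P\{a\}\bigl(E(u_1+U_1)^+-u_1^+\bigr)-P\{b\}\bigl(E(u_2+U_2)^+-u_2^+\bigr).$$
This law must be the limit given by Theorem 4.2, whatever $u$ is. The mean is independent of $u$ only if $P\{a\}=P\{b\}=0$. □

Combining Proposition 3.1, Theorems 4.1, 4.2 and 5.2, and Lemmas 5.2 and 5.3, we obtain the following. It does not require (N).

COROLLARY 5.1. *For every $F$ there is a Lebesgue null set with the following property. If $a$ and $b$ lie outside it and* (L) *and* (Lb) *hold a.s., then $\sqrt n(\theta_n-\theta)$ converges in law to $N(0,\operatorname{Var}_P g)$, and so does $\sqrt n(\theta_n^*-\theta_n)$ conditionally, a.s. The same is true of the Winsorized mean, with $\bar g$ in place of $g$.*

It remains to verify the hypotheses for Hampel's and the box plot levels. We check (M.1) and (M.2) directly, so that an almost sure version of (L) is not needed.

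LEMMA 5.5. *Under* (D), (Lb) *holds in probability. If moreover the anchors are tame, then* (M.1) *and* (M.2) *hold, and* (Lb) *holds a.s.*

PROOF. By Lemmas 4.3 and 5.2, (M.1) holds for $z_n$, and also for the sample version $x_n$ of each anchor $x$. We have
$$\sup_{|u|\le r}\bigl|\sqrt n\bigl(F(x_n+ut_n)-F(x_n)\bigr)-f(x)u\bigr|\to0$$
in probability, by differentiability. If $x$ is tame, the convergence is a.s.: repeat the proof of (5.4) with $f(x)$, $t$ and $r_k(x,\varepsilon)$ in place of $\lambda_j(t)$, $m(t)$ and $\rho_k(\varepsilon)$. By Lemma 4.1 it follows that, in the same sense,
$$\sup_{|u|\le r}\bigl|\sqrt n\bigl(\Psi_{P_n}(\beta_n+t_nu)-\Psi_{P_n}(\beta_n)\bigr)-Bu\bigr|\to0.\tag{5.5}$$
The coordinates of $\Psi_{P_n}$ cross those of $\Psi^0$ at $\beta_n$, so (5.5) also gives $\Psi_{P_n}(\beta_n)=\Psi^0+o(t_n)$.

Chebyshev's inequality gives $\sqrt n(\Psi_{P_n^*}-\Psi_{P_n})(\beta_n)=\nu_n^*(H)+o_*(1)$. Together with Lemma 4.1 for the resample, this yields
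$$\sqrt n\bigl(\Psi_{P_n^*}(\beta_n+t_nu)-\Psi^0\bigr)=\nu_n^*(H)+Bu+o_*(1)$$
uniformly for bounded $u$. Bracketing as in Lemma 4.3, we get $\sqrt n(\beta_n^*-\beta_n)=-B^{-1}\nu_n^*(H)+o_*(1)$, which is (Lb).

To prove (M.2), we may discard the indices with $|v_k|>k$, whose weights are summable. For $n=4^k$ put
$$\beta_k'=\beta+t_nA^{-1}v_k,\qquad v_k'=\sqrt n\bigl(\Psi^0-\Psi_P(\beta_k')\bigr).$$
By differentiability, $|v_k'|\le C|v_k|$ for large $k$, with $C$ depending only on $A$ and $B$. If $C_0$ is large enough, Lemma 5.2 shows that, with positive probability, $\nu_n(H)-v_k'\to0$ along a subsequence of $K$. Along it, by Lemma 4.1,
$$\sqrt n\bigl(\Psi_{P_n}(\beta_k')-\Psi^0\bigr)=\nu_n(H)-v_k'+O(k\Delta_n)\to0 .$$
Thus $\Psi_{P_n}(\beta_k')-\Psi_{P_n}(\beta_n)=o(t_n)$. Now use (5.5) and monotonicity, first in the first coordinate and then in the second. Since $B$ has positive diagonal, $\beta_k'-\beta_n=o(t_n)$. This says that $2^k(z_n-z)-v_k\to0$. □

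THEOREM 5.3. (Bootstrap of Hampel's and box plot means.) *Assume* (D).

a) *For every $c>0$, $D_n\to0$ in probability if and only if* (S.1) *holds, and $D_n'\to0$ in probability if and only if there are no atoms at $a$ or $b$.*

b) *If the anchors are tame, then for every $c>0$, $D_n\to0$ a.s. if and only if* (S.2) *holds, and $D_n'\to0$ a.s. if and only if there are no atoms at $a$ or $b$.*

c) *If the anchors are tame, then for Lebesgue almost every $c>0$ both means are asymptotically normal at rate $\sqrt n$, with variances $\operatorname{Var}_Pg$ and $\operatorname{Var}_P\bar g$, and both bootstraps are a.s. consistent.*

PROOF. Parts a) and b) follow from Lemmas 4.3 and 5.5 and Theorems 5.1 and 5.2. The levels $a$ and $b$ are nonconstant affine functions of $c$. By Proposition 3.1 both are tame for almost every $c$, and c) follows from b) and Theorems 4.1 and 4.2. □

For box plot means, even the hypotheses at the anchors are typically automatic.

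COROLLARY 5.2. *Let $P$ be any absolutely continuous law. For almost every $\alpha\in(0,1/2)$, the conclusion of Theorem* 5.3 c) *holds for the box plot means.*

PROOF. By Proposition 3.1, the points that are not tame, or at which $f=0$, form a $P$-null set. Since $F^{-1}$ carries Lebesgue measure on $(0,1)$ to $P$, both anchors avoid this set for almost every $\alpha$. □
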